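\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{model}[theorem]{Model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\one}{\mathbf{1}}

\title{When Do Missing Covariates Always Increase\\ Predictive Uncertainty?}
\author{Claude}
\date{Autonomous unpublished manuscript}

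\begin{document}
\maketitle

\begin{abstract}
When the missing pattern is independent of the data, hiding covariates increases the predictive variance on average. Zaffran, Josse, Romano and Dieuleveut (2024) proved that in the Gaussian linear model it does so for almost every individual. We prove a converse for signals that are spread over many covariates. Assume that the response is Gaussian given \emph{all} the covariates, with arbitrary mean and variance functions, and that no single covariate moves the predictive mean or standard deviation by more than $\delta$. Then almost sure isotonicity of the variance, or of all inter-quantile distances, forces every predictive distribution to be nearly Gaussian. The Kolmogorov error is $O((\delta/s)\log(e+s/\delta))$, where $s$ is the predictive standard deviation, and this rate is optimal under variance isotonicity. For independent covariates with i.i.d.\ missingness, variance isotonicity also forces the predictive variance at a typical pattern to be nearly independent of the observed values. If a standardized response has a non-Gaussian limit and $\delta=O(d^{-1/2})$, a constant expected fraction of the $d$ covariates \emph{raise} the predictive variance when revealed, in any fixed order. Finally, if only the moves of the mean are small, variance isotonicity confines the predictive distributions between the Gaussian and Laplace laws, for test functions with a convex Lipschitz second derivative. Both extremes occur.
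\end{abstract}

\noindent\textbf{Keywords:} missing covariates, predictive uncertainty, isotonicity, martingale central limit theorem

\section{Introduction}

\paragraph{Prediction with missing covariates.} A predictive set for a response $Y\in\R$ has to adapt to which entries of the covariate vector $X\in\R^d$ are available. These are recorded by a mask $M\in\{0,1\}^d$, where $M_j=1$ means that $X_j$ is missing. We work in the class on which \citet{Z24} obtain mask-conditionally valid predictive sets, namely we take $M$ independent of $(X,Y)$. We also assume throughout that $\E Y^2<\infty$ and that every mask has positive probability.

It is convenient to index a mask $m$ by its set of observed coordinates $S=\obs(m)\subseteq[d]:=\{1,\dots,d\}$. The \emph{predictive distribution} at that mask is the conditional law $P_S$ of $Y$ given $X_S$. We write $\mu_S$, $V_S$ and $s_S=\sqrt{V_S}$ for its mean, variance and standard deviation, and $q_u(P_S)$ for its $u$-quantile. All of these are functions of $X_S$.

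\paragraph{Isotonicity with respect to the mask.} One expects a prediction based on fewer covariates to be less certain. \citet[Section~3.1]{Z24} turn this expectation into a list of properties, which they put forward as nonparametric modelling assumptions. Averaged over $X$, it always holds for the variance and for the length of the oracle predictive set (their Proposition~3.2 and Corollary~3.7). The versions that concern a given individual are the following.

\begin{definition}[Almost sure isotonicity]
The distribution satisfies (Var-1), respectively (IQ-1), if for all $S\subseteq T\subseteq[d]$ and all $0<\beta\le\frac12\le\gamma<1$, almost surely,
\begin{align}
V_T&\le V_S, \tag{Var-1}\label{var1}\\
q_\gamma(P_T)-q_\beta(P_T)&\le q_\gamma(P_S)-q_\beta(P_S). \tag{IQ-1}\label{iq1}
\end{align}
\end{definition}

\citet{Z24} establish both properties in the nondegenerate Gaussian linear model (Proposition~3.5 and Section~3.1.2). They also give a one-dimensional heteroskedastic model in which \eqref{var1} fails (Model~3.3). In the Gaussian linear model, $P_S$ is Gaussian and its variance depends on $S$ but not on $X_S$. Neither feature appears in the definition above, so one could hope that isotonicity holds for much richer predictive distributions.

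\paragraph{Noise and influence.} Isotonicity cannot constrain the noise: it holds whenever $Y$ is independent of $X$. Nor can it constrain a dominant covariate: for $d=1$, the model $Y=X+\text{(independent noise)}$ satisfies \eqref{var1} for every square-integrable $X$. We set these two effects aside as follows.

\begin{assumption}[Gaussian noise]\label{ass:g}
$Y=f(X)+g(X)Z$, where $Z\sim\N(0,1)$ is independent of $X$, and $f$ and $g\ge0$ are measurable.
\end{assumption}

This covers both models just mentioned, as well as every noiseless model ($g=0$). It leaves the law of $X$ free, and it puts no restriction on the marginal law of $Y$.

\begin{definition}[Chains and weak covariates]\label{def:chain}
A \emph{chain from $S$} is a deterministic sequence $S=S_0\subset S_1\subset\dots\subset S_n=[d]$ that adds one index at a time. Along a chain we abbreviate $\mu_k=\mu_{S_k}$, and likewise $P_k$, $V_k$, $s_k$. We set
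\[
a_k=\mu_k-\mu_{k-1},\qquad b_k=V_k-V_{k-1},\qquad w_k=\max\{|a_k|,\,|s_k-s_{k-1}|\}.
\]
The covariates are \emph{$\delta$-weak} if $w_k\le\delta$ almost surely at every step of every chain.
\end{definition}

\begin{remark}[A sufficient condition]\label{rem:weak}
Suppose that the covariates are independent and that Assumption~\ref{ass:g} holds. Let $j$ be the index added at step $k$, and let $Y^{(j)}$ be the response after $X_j$ is resampled. Given $X_{S_k}$, the variables $Y$ and $Y^{(j)}$ have laws $P_k$ and $P_{k-1}$. Mean and standard deviation are $1$-Lipschitz in $L^2$, so $w_k^2\le\E[(Y-Y^{(j)})^2\mid X_{S_k}]$. In particular, the covariates are $\delta$-weak if changing one coordinate moves the pair $(f,g)$ by at most $\delta$ in Euclidean norm. For a Lipschitz function of a normalized sum of $d$ bounded covariates, $\delta=O(d^{-1/2})$.
\end{remark}

We write $\dK$ for the Kolmogorov distance, and $\Phi$ and $\phi$ for the standard Gaussian distribution function and density. The letters $C,c$ denote positive absolute constants. Rates are expressed through the increasing function
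\[
\rho(t)=t\log(e+1/t),\qquad t>0.
\]

\subsection{Background and related work}

Mask-conditional validity was introduced by \citet{Z23}, who use an ordering of conditional quantiles across nested masks as an assumption. The properties \eqref{var1} and \eqref{iq1} are those of \citet{Z24}, which is the closest work to ours. \citet{M26} builds a calibration method on an ordering of conformity scores across masks. That ordering is averaged over the covariates, and our results do not restrict it.

It is well known that a particular observation can increase a conditional variance. \citet{CVZ10} study examples in both directions, and \citet{C11} characterizes monotonicity when the information is that $Y$ lies in a shrinking interval. Characterizations of Gaussian sequences by conditional moments, such as that of \citet{BP85}, assume linear regressions and nonrandom conditional variances. We allow nonlinear regressions and ask only for an inequality between conditional variances.

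Our main tool comes from the martingale central limit theorem. For $n$ bounded increments whose conditional variances add up to a constant of order $n$, \citet{B82} obtained the rate $n^{-1/2}\log n$ and showed that it is optimal. When the sum is only approximately constant, the bounds contain a fractional power of the discrepancy, which cannot be improved in general \citep{Mo13}. We follow Bolthausen's smoothing and self-bounding scheme, and our example for the logarithmic factor is modelled on his. What is new is that no assumption on the quadratic variation is needed: isotonicity replaces it, with no loss in the rate.

\subsection{Overview of the results and outline}

We ask: \textbf{how far beyond the Gaussian linear model can almost sure isotonicity hold?} Table~\ref{tab:sum} summarizes the answers, all under Assumption~\ref{ass:g}.

Section~\ref{sec:rigid} shows that, with weak covariates, isotonicity forces the predictive distributions to look like those of the Gaussian linear model. They are nearly Gaussian for any dependence between the covariates. For independent covariates, \eqref{var1} also makes them nearly homoskedastic within a typical mask. Section~\ref{sec:often} shows that a non-Gaussian response violates \eqref{var1} often, so that discarding a few exceptional steps does not restore it. Section~\ref{sec:laplace} lets a single covariate have a large effect on the standard deviation. Non-Gaussian laws then become possible, and the Laplace law is the extreme one.

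\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Covariates & Hypothesis & Conclusion & Sharpness\\
\midrule
weak & \eqref{var1} or \eqref{iq1} & nearly Gaussian (Thm.~\ref{thm:gauss}) & Prop.~\ref{prop:log}, for \eqref{var1}\\
weak, independent & \eqref{var1} & typical $V_S$ nearly constant (Thm.~\ref{thm:homo}) & Prop.~\ref{prop:homo}\\
$O(d^{-1/2})$-weak & non-Gaussian limit & $\Omega(d)$ violations (Cor.~\ref{cor:often}) & at most $d$\\
weak for the mean & \eqref{var1} & Gaussian to Laplace (Thm.~\ref{thm:lap}) & Prop.~\ref{prop:lap}\\
\bottomrule
\end{tabular}
\caption{Main results.}\label{tab:sum}
\end{table}

All statements concern the true predictive distributions, so they do not depend on a sample size or a learning algorithm. We do not treat \eqref{iq1} restricted to a single pair of levels, nor almost sure isotonicity of the length of oracle sets. Complete proofs are in the appendices.

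\section{When is almost sure isotonicity too strong a requirement?}\label{sec:rigid}

\subsection{Arbitrary dependence between the covariates}

The first result needs isotonicity only between consecutive sets of one chain. It also allows unbounded steps, through a Lindeberg term.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{
\begin{theorem}[Isotonicity forces a Gaussian shape]\label{thm:gauss}
Let Assumption~\ref{ass:g} hold. Fix $S\subseteq[d]$ and a chain from $S$ along which \eqref{var1} holds or \eqref{iq1} holds. For every $\delta>0$, almost surely on $\{s_S>0\}$,
\[
\dK\big(P_S,\N(\mu_S,V_S)\big)\le C\rho\Big(\frac{\delta}{s_S}\Big)+\frac{C}{\delta^2}\sum_{k=1}^n\E\big[w_k^2\one\{w_k>\delta\}\,\big|\,X_S\big].
\]
For $\delta$-weak covariates the second term is zero.
\end{theorem}}}
\medskip

\paragraph{Interpretation.} Take $S=\emptyset$. In a model with Gaussian noise and weak covariates, assuming \eqref{var1} implies that the marginal law of $Y$ is nearly Gaussian. The assumption can thus be refuted from the responses alone. For general $S$, the interval $\mu_S\pm\Phi^{-1}(1-\alpha/2)s_S$ has coverage $1-\alpha+O(\rho(\delta/s_S))$ conditionally on both the mask and the observed covariates. Up to this error, the first two conditional moments determine the whole predictive distribution.

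\paragraph{Proof sketch.} The process $V_k+\sum_{i\le k}a_i^2$ is always a martingale. Under \eqref{var1} it is the sum of a nonincreasing and a nondecreasing process, so its expected total variation is at most $2V_0$. A martingale with small steps and bounded variation is nearly constant. Hence the quadratic variation of the prediction, added to the final noise variance, is nearly deterministic. This is the situation of L\'evy's characterization of Brownian motion.

To get the rate, we follow the Gaussian distribution function with parameters $(\mu_k,V_k)$ along the chain. Isotonicity bounds the variation of $V_k$ on each dyadic scale, and each scale contributes an error of order $\delta/s_S$. Under \eqref{iq1}, the variation of $V_k$ is controlled by a monotone quantity built from the quantiles. Details are in Appendix~\ref{app:gauss}.

\medskip
The logarithm counts these scales, and it cannot be removed, even when \eqref{var1} holds for all pairs of nested masks.

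\begin{proposition}[The rate is optimal]\label{prop:log}
For every large enough $d$ there is a distribution satisfying Assumption~\ref{ass:g} and \eqref{var1}, with $1\le\Var(Y)\le2$ and $\delta$-weak covariates for $\delta=2/\sqrt d$, such that $\dK(P_\emptyset,\N(\mu_\emptyset,V_\emptyset))\ge c\rho(\delta)$.
\end{proposition}

\begin{remark}[Other noise distributions]
Let $Y=f(X)+\xi$, with $\xi$ independent of $X$ and not necessarily Gaussian. Then \eqref{var1} for $Y$ is equivalent to \eqref{var1} for the noiseless response $f(X)$, to which Theorem~\ref{thm:gauss} applies. If the covariates are weak for $f(X)$, then $P_S$ is close to a Gaussian convolved with the law of $\xi$.
\end{remark}

\begin{remark}[The regression function need not be linear]
Every additive model with independent covariates and constant $g$ satisfies \eqref{var1}. The rigidity concerns the predictive distributions, and does not extend to $f$ or to the law of $X$.
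\end{remark}

\subsection{Restricting to independent covariates}

The second feature of the Gaussian linear model is that its heteroskedasticity comes from the mask alone. To recover it, we compare a mask with all its neighbours at once. For independent covariates, let $\E[Y\mid X]=\sum_{A\subseteq[d]}f_A(X_A)$ be the orthogonal Hoeffding decomposition. The next result does not use Assumption~\ref{ass:g}.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{
\begin{theorem}[Isotonicity forces homoskedasticity within a mask]\label{thm:homo}
Suppose that the covariates are independent and $\delta$-weak, and that \eqref{var1} holds. Let $\sigma^2=\Var(Y)$. For every $S\subseteq[d]$,
\[
\Var(V_S)\le2\delta\sigma\sum_{A\subseteq S}|A|\,\E f_A^2 .
\]
If each covariate is missing independently with probability $p\in(0,1)$, then
\[
\E\big[\Var(V_{\obs(M)}\mid M)\big]\le\delta\sigma^3/p .
\]
\end{theorem}}}
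\medskip

If the interactions have order at most $K$, the first bound gives $\Var(V_S)\le2K\delta\sigma^3$ at every mask. The second bound needs no condition on the interactions. Combining it with Theorem~\ref{thm:gauss} gives a converse to Proposition~3.5 of \citet{Z24}.

\begin{corollary}\label{cor:glm}
Under the hypotheses of the second part of Theorem~\ref{thm:homo}, suppose that Assumption~\ref{ass:g} holds with $g\ge\sigma_0>0$. For each $S$, let $v_S=\E V_S$, a nonrandom number. Then
\[
\E\,\dK\big(P_{\obs(M)},\N(\mu_{\obs(M)},v_{\obs(M)})\big)\le C\rho(\delta/\sigma_0)+\sigma_0^{-2}\sqrt{\delta\sigma^3/p}.
\]
\end{corollary}

In this setting, an interval whose width depends only on the mask already has nearly exact conditional coverage for most individuals. The next examples show that Theorem~\ref{thm:homo} has the right order in $\delta$, and that it needs a restriction on the dependence between covariates.

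\begin{proposition}\label{prop:homo}
There are distributions satisfying Assumption~\ref{ass:g} and \eqref{var1}, with $2\le\Var(Y)\le3$, of each of the following kinds.
\begin{itemize}
\item[(i)] For $d\ge4$ and $\delta=d^{-1/2}$, the covariates are independent and $\delta$-weak, and $\Var(V_S)\ge\delta|S|/(20d)$ for all $S$.
\item[(ii)] For $d=2n+1\ge3$, the covariates are $n^{-1/2}$-weak, and $\Var(V_S)=\min(k,2n-k)^2/(4n^2)$ whenever $|S|=k+1\ge1$.
\end{itemize}
\end{proposition}

\section{How often does a non-Gaussian response break isotonicity?}\label{sec:often}

An almost sure property can fail because of an event of tiny probability, which would matter little in practice. We now drop isotonicity and count the steps at which observing a covariate makes the prediction less certain.

\begin{theorem}[Number of violations]\label{thm:often}
Let Assumption~\ref{ass:g} hold, with $\E Y=0$ and $\Var(Y)=1$. Fix a chain from $\emptyset$ along which $w_k\le\delta$ almost surely, and let $N=\#\{k:V_k>V_{k-1}\}$. For every $0<\theta\le1/\delta$,
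\[
\E N\ge\frac{|\E e^{i\theta Y}-e^{-\theta^2/2}|}{4\theta^2\delta^2}-\frac{1+\theta}{\delta}.
\]
\end{theorem}

\begin{corollary}\label{cor:often}
Consider a sequence of models, indexed by $d$, that satisfy Assumption~\ref{ass:g} with $\E Y=0$, $\Var(Y)=1$ and $(K/\sqrt d)$-weak covariates for a fixed $K$. Suppose that $Y$ converges in law to a limit other than $\N(0,1)$. Then there is $c_0>0$ such that $\E N\ge c_0d$ for all large $d$ and all chains from $\emptyset$.
\end{corollary}

\paragraph{Interpretation.} Draw a size uniformly in $\{0,\dots,d-1\}$, a uniform set $S$ of that size, and a uniform index $j\notin S$. Averaging the corollary over chains gives $\Pb(V_{S\cup\{j\}}>V_S)\ge c_0$. Violations thus occur with probability bounded away from zero. They do not require heteroskedastic noise, as the following model shows.

\begin{model}[A saturating score]
Let $X_1,\dots,X_d$ be independent uniform signs and $Y=\tanh(d^{-1/2}\sum_jX_j)+Z$. The covariates are $(2/\sqrt d)$-weak by Remark~\ref{rem:weak}, and $1\le\Var(Y)\le2$. The limit of $Y$ is $\tanh(Z')+Z$, with $Z'$ an independent standard Gaussian. If this limit were Gaussian, dividing characteristic functions would make the bounded, nonconstant variable $\tanh(Z')$ Gaussian. So Corollary~\ref{cor:often} applies after standardization.
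\end{model}

\section{Letting one covariate have a large effect on the uncertainty}\label{sec:laplace}

A covariate may barely change the prediction and yet reveal that the case is an easy one. To allow for this, we now control only the steps $a_k$ of the mean. Let $L$ be the Laplace variable of variance one, with density $e^{-\sqrt2|y|}/\sqrt2$. We state the result for $S=\emptyset$. It applies to any $P_S$ with $s_S>0$ after conditioning on $X_S$ and standardizing.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{
\begin{theorem}[Between the Gaussian and Laplace laws]\label{thm:lap}
Let Assumption~\ref{ass:g} hold, with $\E Y=0$ and $\Var(Y)=1$. Fix a chain from $\emptyset$ along which \eqref{var1} holds, and suppose that
\[
\Gamma:=\E\max_k|a_k|+\sum_k\E|a_k|^3<\infty .
\]
For every $h\in C^2(\R)$ such that $h''$ is convex and $1$-Lipschitz,
\[
\E h(Z)-\Gamma\le\E h(Y)\le\E h(L)+\Gamma .
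\]
In particular, $|\E Y^3|\le6\Gamma$, and $\Pb(|Y|\ge t)\le4.5\,e^{-\sqrt2t}+2\Gamma$ for all $t>0$.
\end{theorem}}}
\medskip

If $|a_k|\le\delta$ for all $k$, then $\Gamma\le2\delta$. The lower extreme is reached by $Y=d^{-1/2}\sum_jX_j$ with $X\sim\N(0,I_d)$, for which $\Gamma\to0$. The upper extreme is reached as well.

\begin{proposition}[The Laplace law occurs]\label{prop:lap}
For every $d\ge2$ there is a distribution satisfying Assumption~\ref{ass:g}, \eqref{var1} and \eqref{iq1} under which $Y$ has exactly the law of $L$. Its $\Gamma$ is the same for all chains from $\emptyset$, and tends to $0$ as $d\to\infty$.
\end{proposition}

\paragraph{Interpretation.} As $\Gamma\to0$, \eqref{var1} still excludes skewness and polynomial tails. An interval around the predictive mean with half-width $\log(4.5/\alpha)/\sqrt2$ standard deviations has coverage at least $1-\alpha-2\Gamma$. Without isotonicity, Chebyshev's inequality would call for $1/\sqrt\alpha$. Since $\Pb(|L|\ge t)=e^{-\sqrt2t}$, no half-width below $\log(1/\alpha)/\sqrt2$ works for the whole class. Proposition~\ref{prop:lap} also shows that the standard deviation cannot be left out of $w_k$ in Theorem~\ref{thm:gauss}.

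\paragraph{Proof sketch.} We attach to $(\mu_k,V_k)$ the Gaussian law and the Laplace law with these two moments. Up to a total error $\Gamma$, the expectation of $h$ is a submartingale under the first and a supermartingale under the second. The Laplace bound is tight when the variance stays at its initial value and then drops to zero in one step. A random walk stopped at a geometric time behaves in this way.

\appendix
\part*{Appendices}

Appendix~\ref{app:tools} gives two tools that are used repeatedly. Appendices~\ref{app:rigid}, \ref{app:often} and~\ref{app:lap} prove the results of Sections~\ref{sec:rigid}, \ref{sec:often} and~\ref{sec:laplace}.

\section{Common tools}\label{app:tools}

\subsection{Expansion along a chain}

Fix a chain and let $\F_k=\sigma(X_{S_k})$. We condition on $X_{S_0}$, so that $\mu_0$ and $V_0$ are constants. Both $\mu_k$ and $\mu_k^2+V_k=\E[Y^2\mid\F_k]$ are martingales. Therefore
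\begin{equation}\label{eq:mart}
\E[a_k\mid\F_{k-1}]=0,\qquad\E[a_k^2+b_k\mid\F_{k-1}]=0,\qquad\sum_k\E a_k^2\le V_0 .
\end{equation}
For a function $u(\mu,v)$, define
\[
R_k=u(\mu_k,V_k)-\big[u+a_k\,\partial_\mu u+\tfrac12(a_k^2+b_k)\,\partial^2_\mu u\big](\mu_{k-1},V_{k-1}).
\]
Whenever the terms are integrable, \eqref{eq:mart} gives
\begin{equation}\label{eq:tele}
\E u(\mu_n,V_n)-u(\mu_0,V_0)=\sum_{k=1}^n\E R_k .
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $u:\R\times[0,\infty)\to\mathbb C$ be smooth, with $\partial_vu=\frac12\partial_\mu^2u$. Let $m_l$ be the supremum of $|\partial_\mu^lu|$ over the rectangle with opposite corners $(\mu_{k-1},V_{k-1})$ and $(\mu_k,V_k)$. Then
\[
|R_k|\le\big(\tfrac16|a_k|^3+\tfrac12|a_kb_k|\big)m_3+\tfrac18b_k^2\,m_4 .
\]
\end{lemma}

\begin{proof}
Write $(\mu,v,a,b)=(\mu_{k-1},V_{k-1},a_k,b_k)$. Then $R_k$ is the sum of the three terms
\begin{gather*}
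u(\mu+a,v)-u(\mu,v)-a\,\partial_\mu u(\mu,v)-\tfrac12a^2\partial_\mu^2u(\mu,v),\\
b\,[\partial_vu(\mu+a,v)-\partial_vu(\mu,v)],\\
u(\mu+a,v+b)-u(\mu+a,v)-b\,\partial_vu(\mu+a,v).
\end{gather*}
Apply Taylor's formula to each, using $\partial_\mu\partial_vu=\frac12\partial_\mu^3u$ and $\partial_v^2u=\frac14\partial_\mu^4u$.
\end{proof}

\subsection{From one chain to all masks}

Three of our examples are first built for a single order of observation. The next lemma transfers them to all masks. It uses additive secret sharing, with one sharing per subset, as in \citet{BL88}. The resulting covariates are dependent and artificial, and serve only to prove sharpness.

\begin{lemma}\label{lem:lift}
Let $\zeta_1,\dots,\zeta_d$ be random vectors defined jointly with $Y$. On an extension of the probability space there are real covariates $X_1,\dots,X_d$ such that, for every $S$, the law of $Y$ given $X_S$ is almost surely its law given $(\zeta_1,\dots,\zeta_{|S|})$.
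\end{lemma}

\begin{proof}
Through a Borel injection, view each $\zeta_k$ as an element of the group $\R/\mathbb Z$. Given $(\zeta,Y)$, draw independently for each nonempty $A\subseteq[d]$ a family $(\chi_{A,j})_{j\in A}$, uniformly among the families in this group with sum $\zeta_{|A|}$. Let $X_j$ be the image of $(\chi_{A,j})_{A\ni j}$ under a Borel injection into $\R$.

The sets $A\subseteq S$ show that $X_S$ determines $\zeta_1,\dots,\zeta_{|S|}$. If $A\not\subseteq S$, the shares $(\chi_{A,j})_{j\in A\cap S}$ are independent and uniform, whatever the value of $(\zeta,Y)$. So the law of $X_S$ given $(\zeta,Y)$ depends only on $\zeta_1,\dots,\zeta_{|S|}$. Thus $X_S$ and $Y$ are independent given these variables, which proves the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:rigid}}\label{app:rigid}

\subsection{Gaussian shape: Theorem~\ref{thm:gauss}}\label{app:gauss}

Isotonicity enters the proof only through the following lemma.

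\begin{lemma}\label{lem:clock}
If \eqref{var1} or \eqref{iq1} holds along a chain, there is an adapted process $(U_k)$ such that, almost surely,
\[
V_k\le U_k\le3V_k\qquad\text{and}\qquad|b_k|\le U_{k-1}-U_k .
\]
\end{lemma}

\begin{proof}
Under \eqref{var1}, take $U_k=V_k$. Under \eqref{iq1}, let $G_k(u)=q_u(P_k)-q_{1/2}(P_k)$ and
\[
W_k=\int_0^1G_k^2,\qquad A_k=\int_0^1|G_k|,\qquad B_k=\int_0^1G_k .
\]
Then $V_k=W_k-B_k^2$. A median minimizes the mean absolute deviation, so $|B_k|\le A_k\le s_k$. Hence $U_k:=W_k+A_k^2=V_k+B_k^2+A_k^2$ lies between $V_k$ and $3V_k$.

Apply \eqref{iq1} with one of the two levels equal to $\frac12$. By Fubini's theorem, almost surely $|G_k(u)|\le|G_{k-1}(u)|$ for almost every $u$. So $W_k$ and $A_k$ are nonincreasing. Every $G_k$ is nonpositive on $(0,\frac12]$ and nonnegative on $[\frac12,1)$, and therefore
\[
|B_k-B_{k-1}|\le\int_0^1|G_k-G_{k-1}|=A_{k-1}-A_k .
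\]
Multiplying by $|B_k+B_{k-1}|\le A_{k-1}+A_k$ gives $|B_k^2-B_{k-1}^2|\le A_{k-1}^2-A_k^2$. Adding $W_{k-1}-W_k$ gives the bound on $|b_k|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Condition on $X_S$, then shift and rescale $Y$, rescaling $\delta$ accordingly, so that $\mu_0=0$ and $V_0=1$. Put
\[
H(t)=\Pb(Y\le t)-\Phi(t),\qquad D=\sup_t|H(t)|,\qquad\ell=\delta^{-2}\sum_k\E[w_k^2\one\{w_k>\delta\}].
\]
We must show that $D\le C\rho(\delta)+C\ell$. Let $\varepsilon=\kappa\delta$, where $\kappa\ge8$ is an absolute constant chosen at the end. The constants in Steps 1 to 3 do not depend on $\kappa$. We may assume $\varepsilon\le1$, since otherwise $D\le1\le\kappa\rho(\delta)$.

\medskip\noindent\textbf{Step 1: smoothing.} Let $Z'$ be an independent standard Gaussian and $D_\varepsilon=\sup_t|\E H(t-\varepsilon Z')|$. We recall the classical inequality
\begin{equation}\label{eq:smooth}
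D\le2D_\varepsilon+8\varepsilon .
\end{equation}
Indeed, $H(y)\ge H(x)-(y-x)$ whenever $y\ge x$. With $p_0=\Pb(|Z'|\le2)\ge\frac34$, this yields
\[
\E H(x+2\varepsilon-\varepsilon Z')\ge p_0H(x)-4\varepsilon-(1-p_0)D .
\]
Similarly, $-\E H(x-2\varepsilon-\varepsilon Z')\ge-p_0H(x)-4\varepsilon-(1-p_0)D$. Taking suprema over $x$ gives $D_\varepsilon\ge(2p_0-1)D-4\varepsilon$, which implies \eqref{eq:smooth}.

\medskip\noindent\textbf{Step 2: the error of one step.} Fix $t$ and let $u(\mu,v)=\Phi\big((t-\mu)/\sqrt{v+\varepsilon^2}\big)$. By Assumption~\ref{ass:g}, $\E u(\mu_n,V_n)=\Pb(Y+\varepsilon Z'\le t)$. The left side of \eqref{eq:tele} is therefore $\E H(t-\varepsilon Z')$. Define the $\F_{k-1}$-measurable variables
\[
r_k=\sqrt{V_{k-1}+\varepsilon^2},\qquad\psi_k=\exp(-|t-\mu_{k-1}|/r_k).
\]
We have $r_k\ge8\delta$ and $|b_k|\le w_k(2r_k+w_k)$.

If $w_k>\delta$, we use $0\le u\le1$ and the bounds $|\partial_\mu^lu(\mu_{k-1},V_{k-1})|\le r_k^{-l}$ for $l=1,2$. They give
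\[
|R_k|\le(1+w_k/r_k)^2\le4w_k^2/\delta^2 .
\]

If $w_k\le\delta$, then $|b_k|\le3\delta r_k\le3r_k^2/8$. On the rectangle of Lemma~\ref{lem:taylor}, we thus have $r_k/2\le\sqrt{v+\varepsilon^2}\le2r_k$ and $|\mu-\mu_{k-1}|\le r_k$. Since $|\phi''(z)|+|\phi'''(z)|\le Ce^{-2|z|}$, it follows that $m_l\le Cr_k^{-l}\psi_k$ for $l=3,4$. The lemma gives
\[
|R_k|\le C\delta\,r_k^{-3}\psi_k\,(a_k^2+|b_k|).
\]

By \eqref{eq:mart}, $\E[a_k^2\mid\F_{k-1}]\le\E[|b_k|\mid\F_{k-1}]$. Combining the two cases with Lemma~\ref{lem:clock}, we obtain
\begin{equation}\label{eq:sum}
|\E H(t-\varepsilon Z')|\le C\delta\,\E\sum_kr_k^{-3}\psi_k\,(U_{k-1}-U_k)+4\ell .
\end{equation}

\medskip\noindent\textbf{Step 3: the error of one scale.} For $i\ge0$, let $\varepsilon_i=2^i\varepsilon$ and $I_i=\{k:\varepsilon_i\le r_k<2\varepsilon_i\}$. These random sets partition the steps. Since $V_k\le U_0\le3$, we have $r_k\le2$, so $I_i$ is empty for $i>1+\log_2(1/\varepsilon)$. At the first $k\in I_i$, we have $U_{k-1}\le3V_{k-1}\le12\varepsilon_i^2$. As $U$ is nonincreasing and nonnegative,
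\begin{equation}\label{eq:budget}
\sum_{k\in I_i}(U_{k-1}-U_k)\le12\varepsilon_i^2 .
\end{equation}

Let
\[
\Delta_i=\min\big\{|t-\mu_k|/(2\varepsilon_i):0\le k\le n,\ s_k\le2\varepsilon_i\big\},
\]
with $\min\emptyset=\infty$. Then $\psi_k\le e^{-\Delta_i}$ for $k\in I_i$. For $\lambda\ge0$, let $\tau$ be the first $k$ such that $s_k\le2\varepsilon_i$ and $|t-\mu_k|\le2\lambda\varepsilon_i$. This is a stopping time, and it is finite exactly when $\Delta_i\le\lambda$. On $\{\tau=k\}$, Chebyshev's inequality gives $\Pb(|Y-\mu_k|\le4\varepsilon_i\mid\F_k)\ge\frac34$. Summing over $k$ and using the definition of $D$,
\[
\tfrac34\Pb(\Delta_i\le\lambda)\le\Pb\big(|Y-t|\le2(\lambda+2)\varepsilon_i\big)\le4(\lambda+2)\varepsilon_i+2D .
\]
Hence $\E e^{-\Delta_i}=\int_0^\infty e^{-\lambda}\Pb(\Delta_i\le\lambda)\,d\lambda\le C(\varepsilon_i+D)$. Together with \eqref{eq:budget}, this gives
\[
\E\sum_{k\in I_i}r_k^{-3}\psi_k\,(U_{k-1}-U_k)\le C(1+D/\varepsilon_i).
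\]

\medskip\noindent\textbf{Step 4: conclusion.} Sum over the scales in \eqref{eq:sum}, using $\sum_i\delta/\varepsilon_i\le2/\kappa$, and take the supremum over $t$. For a constant $C_1$ that does not depend on $\kappa$,
\[
D_\varepsilon\le C_1\delta\big(2+\log_2(1/\varepsilon)\big)+2C_1D/\kappa+4\ell .
\]
Choose $\kappa=\max(8,8C_1)$. Then \eqref{eq:smooth} gives $D\le C\rho(\delta)+D/2+8\ell$, and the theorem follows.
\end{proof}

\subsection{Optimality of the rate: Proposition~\ref{prop:log}}

\begin{proof}
Let $\eta=d^{-1/2}$. For $0\le k\le d$, set $s_k^2=(d-k)\eta^2+\eta$ and $u_k(\mu)=\Phi(-\mu/s_k)$. Let $\zeta_1,\dots,\zeta_d$ be i.i.d., equal to $2$ with probability $\frac15$ and to $-\frac12$ otherwise. Their first three moments are $0$, $1$ and $\frac32$. Define
\[
\mu_0=0,\qquad\mu_k=\mu_{k-1}+\eta\,e_k\zeta_k,\qquad Y=\mu_d+\sqrt\eta\,Z,
\]
where $e_k\in\{-1,1\}$ is the sign of $u_k'''(\mu_{k-1})$, with $e_k=1$ if it vanishes. Given $\zeta_1,\dots,\zeta_k$, the response has mean $\mu_k$ and variance $s_k^2$. Moreover, $|a_k|\le2\eta$ and $0\le s_{k-1}-s_k\le\eta$. Lemma~\ref{lem:lift} thus provides $2\eta$-weak covariates for which Assumption~\ref{ass:g} and \eqref{var1} hold, with $\Var(Y)=1+\eta$. It remains to bound from below
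\[
\Pb(Y\le0)-\tfrac12=\sum_{k=1}^d\big[\E u_k(\mu_k)-\E u_{k-1}(\mu_{k-1})\big].
\]

We have $u_{k-1}(\mu)=\E u_k(\mu+\eta Z)$. Expand both terms of the $k$-th summand around $\mu_{k-1}$, with a fourth-order remainder. The terms of order at most two cancel, so the summand is at least
\[
\tfrac14\eta^3\,\E|u_k'''(\mu_{k-1})|-C\eta^4s_k^{-4}.
\]
Since $s_k^2=\eta^2(d-k+\sqrt d)$, the remainders add up to $C\sum_{i=0}^{d-1}(i+\sqrt d)^{-2}\le2C\eta$.

For the main terms, note that $|u_k'''(\mu)|\ge cs_k^{-3}$ when $|\mu|\le s_k/2$. Let $k\ge d/2+1$. Apply Theorem~\ref{thm:gauss} to the noiseless response $\mu_{k-1}$, with the covariates $\zeta_1,\dots,\zeta_{k-1}$ revealed in this order. Its variance lies in $[\frac12,1]$, its conditional variances are deterministic and decreasing, and its steps are at most $2\eta$. Since $\sqrt\eta\le s_k\le\sqrt2$, we get for large $d$
\[
\Pb(|\mu_{k-1}|\le s_k/2)\ge\Pb(|Z|\le s_k/2)-C\rho(\eta)\ge cs_k .
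\]
The main terms are all nonnegative, so their sum is at least
\[
c\eta^3\sum_{k\ge d/2+1}s_k^{-2}=c\eta\sum_{0\le i\le d/2-1}\frac1{i+\sqrt d}\ge c'\eta\log d .
\]
For large $d$ this dominates the remainders, and it has the order of $\rho(2\eta)$.
\end{proof}

\subsection{Independent covariates}

\begin{proof}[Proof of Theorem~\ref{thm:homo}]
We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{BLM13}. If $F$ is a square-integrable function of independent variables, and each $F_j$ is a square-integrable function of all of them except the $j$-th, then $\Var(F)\le\sum_j\E(F-F_j)^2$. Thus
\[
\Var(V_S)\le\sum_{j\in S}\E(V_{S\setminus\{j\}}-V_S)^2 .
\]
By \eqref{var1}, all predictive standard deviations are at most $\sigma$, and
\[
0\le V_{S\setminus\{j\}}-V_S=(s_{S\setminus\{j\}}-s_S)(s_{S\setminus\{j\}}+s_S)\le2\delta\sigma .
\]
Because this difference is nonnegative, its second moment is at most $2\delta\sigma$ times its mean. The law of total variance gives $\E V_S=\sigma^2-\sum_{\emptyset\ne A\subseteq S}\E f_A^2$, so that mean equals $\sum_{A:\,j\in A\subseteq S}\E f_A^2$. Summing over $j$ proves the first bound.

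For the second, $\Pb(A\subseteq\obs(M))=(1-p)^{|A|}$ and $|A|(1-p)^{|A|}\le1/(ep)$. Since $\sum_{A\ne\emptyset}\E f_A^2\le\sigma^2$, averaging the first bound over $M$ gives at most $2\delta\sigma^3/(ep)\le\delta\sigma^3/p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
We have $V_S\ge\E[g(X)^2\mid X_S]\ge\sigma_0^2$. Theorem~\ref{thm:gauss} therefore gives $\dK(P_S,\N(\mu_S,V_S))\le C\rho(\delta/\sigma_0)$. Since $|\partial_v\Phi(t/\sqrt v)|\le1/v$, replacing $V_S$ by $v_S$ costs at most $|V_S-v_S|/\sigma_0^2$. Take expectations, and apply the Cauchy--Schwarz inequality and Theorem~\ref{thm:homo}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:homo}]
(i) Let $X_j$ take four values, encoding a uniform sign $\xi_j$ and a Bernoulli variable $B_j$ of mean $\delta$, all independent. Let
\[
f(X)=\delta\sum_j\xi_j,\qquad g(X)^2=1+\prod_j(1-\delta B_j).
\]
Then
\[
V_S=1+\delta^2(d-|S|)+(1-\delta^2)^{d-|S|}\prod_{j\in S}(1-\delta B_j).
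\]
Revealing $j\notin S$ changes the variance by $-\delta^2+Q(\delta^2-\delta B_j)$, where $Q=(1-\delta^2)^{d-|S|-1}\prod_{i\in S}(1-\delta B_i)\in[0,1]$. This change lies in $[-2\delta,0]$, so \eqref{var1} holds. As all variances are at least one, the standard deviation moves by at most $\delta$. The mean moves by exactly $\delta$. Finally, each factor $1-\delta B_j$ has mean $1-\delta^2$ and variance $\delta^3(1-\delta)$. Hence
\[
\Var(V_S)\ge(1-\delta^2)^{2d}\,|S|\,\delta^3(1-\delta)\ge(3/4)^8\,\frac{\delta|S|}{2d}\ge\frac{\delta|S|}{20d}.
\]

(ii) Let $\zeta_1,\dots,\zeta_{2n+1}$ be independent uniform signs. Let $I=\{2,\dots,n+1\}$ if $\zeta_1=1$, and $I=\{n+2,\dots,2n+1\}$ otherwise. Set $Y=n^{-1/2}\sum_{i\in I}\zeta_i+Z$, so that $\Var(Y)=2$. Given $\zeta_1,\dots,\zeta_{k+1}$, the variance is
\[
1+(n-k)_+/n\quad\text{if }\zeta_1=1,\qquad1+\min(n,2n-k)/n\quad\text{otherwise.}
\]
Both sequences start at $2$, are nonincreasing, and have steps at most $1/n$. They differ by $\min(k,2n-k)/n$. The mean moves by at most $n^{-1/2}$ at each step. Lemma~\ref{lem:lift} completes the construction.
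\end{proof}

\section{Proofs of Section~\ref{sec:often}}\label{app:often}

\begin{proof}[Proof of Theorem~\ref{thm:often}]
Take $u(\mu,v)=\exp(i\theta\mu-\theta^2v/2)$. By Assumption~\ref{ass:g}, the left side of \eqref{eq:tele} is $\E e^{i\theta Y}-e^{-\theta^2/2}$. At step $k$, let $z=\theta\min(s_{k-1},s_k)$. In Lemma~\ref{lem:taylor} we then have $m_l=\theta^le^{-z^2/2}$. Since $\theta\delta\le1$, we also have $\theta|b_k|\le(2z+1)|s_k-s_{k-1}|$. Therefore
\begin{align*}
|R_k|&\le\tfrac16\theta^3\delta a_k^2+\theta^2\delta\,|s_k-s_{k-1}|\Big(\frac{2z+1}2+\frac{(2z+1)^2}8\Big)e^{-z^2/2}\\
&\le\tfrac16\theta^3\delta a_k^2+2\theta^2\delta\,|s_k-s_{k-1}|,
\end{align*}
where we used $ze^{-z^2/2}\le e^{-1/2}$ and $z^2e^{-z^2/2}\le2/e$. Now $\sum_k\E a_k^2\le1$, and
\[
\sum_k|s_k-s_{k-1}|=s_0-s_d+2\sum_k(s_k-s_{k-1})_+\le1+2\delta N .
\]
It follows that
\[
|\E e^{i\theta Y}-e^{-\theta^2/2}|\le\tfrac16\theta^3\delta+2\theta^2\delta+4\theta^2\delta^2\,\E N .
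\]
Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:often}]
The characteristic function of the limit differs from $e^{-\theta^2/2}$ at some $\theta>0$. Apply Theorem~\ref{thm:often} with this $\theta$ and $\delta=K/\sqrt d$. The first term is asymptotic to a positive multiple of $d$, the second is $O(\sqrt d)$, and neither depends on the chain.
\end{proof}

\section{Proofs of Section~\ref{sec:laplace}}\label{app:lap}

\subsection{The comparison: Theorem~\ref{thm:lap}}

\begin{proof}
Let $u_Z(\mu,v)=\E h(\mu+\sqrt vZ)$ and $u_L(\mu,v)=\E h(\mu+\sqrt vL)$. For both functions, $\partial_\mu^2u$ is $1$-Lipschitz in $\mu$. All expectations below are finite, because $h$ grows at most cubically, $V_k\le1$ and $\E|\mu_k|^3<\infty$.

\medskip\noindent\textbf{Step 1: decreasing the variance.} We have $\partial_vu_Z=\frac12\partial_\mu^2u_Z=\frac12\E h''(\mu+\sqrt vZ)$. This is nondecreasing in $v$ by Jensen's inequality, since $h''$ is convex. So $u_Z$ is convex in $v$, and for $-v\le b\le0$,
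\begin{equation}\label{eq:uz}
u_Z(\mu,v+b)\ge u_Z(\mu,v)+\tfrac12b\,\partial_\mu^2u_Z(\mu,v).
\end{equation}

For the Laplace law, let $\K_vF(x)=\E F(x+\sqrt vL)$. Two integrations by parts give $\K_vF-F=\frac v2\K_vF''$, which is the Stein identity used by \citet{PR14}. Apply it to $F=\K_{v'}h$, then exchange $v$ and $v'$ and subtract. The operators commute, so
\[
\K_{v'}h-\K_vh=\tfrac12(v'-v)\,\K_v\K_{v'}h''.
\]
By Jensen's inequality, $\K_{v'}h''\ge h''$. Taking $v'=v+b$ with $-v\le b\le0$ gives
\begin{equation}\label{eq:ul}
u_L(\mu,v+b)\le u_L(\mu,v)+\tfrac12b\,\partial_\mu^2u_L(\mu,v).
\end{equation}

\medskip\noindent\textbf{Step 2: summing along the chain.} Apply \eqref{eq:uz} and \eqref{eq:ul} at $(\mu_k,V_{k-1})$ with $b=b_k\le0$, and then expand in $\mu$ around $\mu_{k-1}$. With $\omega_k=\frac16|a_k|^3+\frac12|a_kb_k|$, we obtain $R_k\ge-\omega_k$ for $u_Z$ and $R_k\le\omega_k$ for $u_L$. By \eqref{var1}, $\sum_k|b_k|\le1$, so $\sum_k\E\omega_k\le\Gamma$. Equation~\eqref{eq:tele} gives
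\[
\E u_Z(\mu_d,V_d)\ge\E h(Z)-\Gamma,\qquad\E u_L(\mu_d,V_d)\le\E h(L)+\Gamma .
\]
By Assumption~\ref{ass:g}, $\E h(Y)=\E u_Z(\mu_d,V_d)$. Moreover, $L$ has the law of $\sqrt{\mathcal E}Z$, with $\mathcal E$ an independent standard exponential variable. Convexity in $v$ thus gives $u_L(\mu,v)=\E u_Z(\mu,v\mathcal E)\ge u_Z(\mu,v)$. Both inequalities of the theorem follow.

\medskip\noindent\textbf{Step 3: skewness and tails.} The choices $h(y)=\pm y^3/6$ give $|\E Y^3|\le6\Gamma$. For the tails we use truncated cubes, as in \citet{P94}. Let $t_0=3/\sqrt2$ and $h(y)=(y-t+t_0)_+^3/6$, so that $\one\{y\ge t\}\le6h(y)/t_0^3$. The density of $L$ is at most $e^{-\sqrt2y}/\sqrt2$ on all of $\R$, so $\E(L-x)_+^3\le\frac3{2\sqrt2}e^{-\sqrt2x}$ for every real $x$. Hence
\[
\Pb(Y\ge t)\le\frac{\E(L-t+t_0)_+^3+6\Gamma}{t_0^3}\le\frac{e^3}9e^{-\sqrt2t}+\Gamma .
\]
The same bound holds for $-Y$, and $2e^3/9<4.5$.
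\end{proof}

\subsection{The extremal example: Proposition~\ref{prop:lap}}

\begin{proof}
Let $\eta=d^{-1/2}$. Let $J$ be geometric on $\{1,2,\dots\}$ with success probability $\eta$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\sqrt\eta L$, independent of $J$, and set $Y=\sum_{k\le J}\xi_k$. The Laplace law is classically stable under such geometric sums. Indeed, with $\varphi=(1+\eta\theta^2/2)^{-1}$,
\[
\E e^{i\theta Y}=\frac{\eta\varphi}{1-(1-\eta)\varphi}=\frac1{1+\theta^2/2}=\E e^{i\theta L}.
\]

Let $\zeta_k=(\xi_k\one\{J\ge k\},\one\{J>k\})$ for $k<d$, let $\zeta_d=Y$, and take the covariates of Lemma~\ref{lem:lift}. Consider a set $S$ of size $k<d$. On $\{J\le k\}$, the law $P_S$ is a point mass. On $\{J>k\}$, it is the law of $L$ shifted by $\xi_1+\dots+\xi_k$, because $J$ is memoryless. For $S=[d]$, it is a point mass, so Assumption~\ref{ass:g} holds with $g=0$. Along every chain, the predictive distribution is thus a translate of $L$ up to some step and a point mass from then on. This proves \eqref{var1} and \eqref{iq1}.

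On every chain from $\emptyset$, we have $a_k=\xi_k\one\{J\ge k\}$ for $k<d$. The last step $a_d$ has the law of $L$ given $\{J\ge d\}$ and vanishes otherwise. Therefore
\[
\sum_k\E|a_k|^3\le\E|L|^3\big(\eta^{3/2}\,\E J+(1-\eta)^{d-1}\big)=\E|L|^3\big(\sqrt\eta+(1-\eta)^{d-1}\big)\longrightarrow0 .
\]
Since $\E\max_k|a_k|\le(\sum_k\E|a_k|^3)^{1/3}$, we conclude that $\Gamma\to0$.
\end{proof}

\end{document}
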